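\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bd}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\operatorname{col}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Communication-Efficient
Decentralized Stochastic Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Cai, Alghunaim, and Sayed for DiMA,
a decentralized method with local updates for stochastic nonconvex
Polyak--\L{}ojasiewicz minimax problems. The existing proof couples six
quantities in one potential, and it bounds the model increments one
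eigenvector at a time, separately for two mixing rules. We give a shorter
proof in three steps: i) one Taylor expansion of a potential that contains
no estimation error; ii) one energy inequality that bounds the increments
for both mixing rules; and iii) one recursion for the momentum error, from
which the tracking error follows by summation. The assumptions and step
sizes are unchanged. The resulting bound implies the original theorem and
omits its term that grows with the number of agents. The same proof covers
the STORM variant of DiMA, whose analysis was left open.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} robust learning tasks are minimax problems whose data
are spread over a network. We consider $K$ agents that communicate with
their neighbors in order to solve
\begin{align}
\min_{x\in\mathbb R^{M_1}}\max_{y\in\mathbb R^{M_2}}\ J(x,y)
&\triangleq\frac1K\sum_{k=1}^K J_k(x,y),\notag\\
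J_k(x,y)&=\E_{\xi\sim\mc D_k}Q_k(x,y;\xi).
\end{align}
Agent $k$ can sample only from its own distribution $\mc D_k$. The cost may
be nonconvex in $x$, and it obeys a Polyak--\L{}ojasiewicz (PL) inequality
in $y$. Its value function is $P(x)=\max_yJ(x,y)$.

For this problem, Cai, Alghunaim, and Sayed \cite{cai} introduced
\textbf{DiMA}, which combines local steps, Hessian-corrected momentum,
tracking, and normalization. Their main result \cite[Thm.~1]{cai} shows that
$\mc O(\kappa^2\varepsilon^{-2}/(1-\lambda))$ gossip rounds suffice for
accuracy $\varepsilon$, where $\kappa$ is the condition number and
$1-\lambda$ is the spectral gap. The proof derives recursions for the value
function, the distance to the set of maximizers, two tracking errors, and
two momentum errors. It then chooses five weights that make the cross terms
cancel. This raises a question.

\textbf{Q1:} \emph{Can the full guarantee for DiMA be proved without
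coupling these recursions?}

We show that it can. Normalization bounds the motion of the models whatever
the search directions are. That motion bounds the error in the directions,
and that error bounds the stationarity measure. No estimate feeds back into
an earlier one, and each has a short direct proof.
Table~\ref{table:comparison} compares the two arguments.

\begin{table}[t]
\centering
\caption{\normalfont Two proofs of the convergence theorem for DiMA.}
\label{table:comparison}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\toprule
& \textbf{Cai et al.} \cite{cai} & \textbf{This work}\\
\midrule
Potential & six terms & $5P-4J$\\
Dual distance & its own recursion & pointwise bound\\
Model increments & by mode, two cases & one inequality\\
Lemmas on the iterates & seven & three\\
Danskin-type lemma & quoted & proved\\
Term growing with $K$ & present & absent\\
\bottomrule
\end{tabular}
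\end{table}

\subsection{Related works}
\textbf{Nonconvex--PL minimax optimization.}
The algorithm and the theorem are due to \cite{cai}, which contains the only
earlier proof that we know. Potentials of the form $P+c(P-J)$ appear in
\cite{yang20,yang22}. The closest precedent for our descent lemma is the
work of Zhang and Gao \cite{zhanggao}. They apply such a potential to
normalized federated updates with step-size ratio $1/(10\kappa)$ and bound
$\|\nabla P\|$. We take $c=4$, which allows the ratio $1/(2\kappa)$ of
\cite{cai} and also controls the dual distance. The PL error bound
\cite{karimi} and the smoothness of $P$ \cite{nouiehed} are known. We reprove
the parts we need, the former by a standard slope argument (see, e.g.,
\cite{dil}).

\textbf{Normalization and momentum.}
Cutkosky and Mehta \cite{cutmehta} analyze normalized momentum through an
inner-product inequality and a splitting of the error into bias and noise.
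We use both ideas, as does \cite{cai}. Decentralized normalized methods with
tracking are studied in \cite{li,yu}. The Hessian correction and its error
recursion appear in \cite{tran,cai24}, and STORM is due to \cite{storm}.

\textbf{Model increments.}
A key observation of \cite{cai} is that the mean squared increment of the
DiMA models has a bound independent of the spectral gap. For gossip, it is
proved there by telescoping each eigenmode with weight $(1-t)/t$, where $t$
is the eigenvalue. Accelerated mixing can have negative eigenvalues and
receives a second argument. We use the energy $\langle a,(I-W)a\rangle$ of
the mixing operator $W$, familiar from the penalty interpretation of
decentralized gradient descent \cite{yuan,zeng}. It is nonnegative in both
cases.

\subsection{Contributions}
\begin{itemize}
\item We give a short proof of \cite[Thm.~1]{cai} for both mixing rules and
the whole range of its parameters. No lemma of \cite{cai} is assumed. The
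only result we quote is the contraction rate of FastMix \cite{ye}, which
\cite{cai} also quotes.
\item The proof removes the term of order $\sqrt K$ from the bound.
\item Under mean-square smoothness, the same guarantee holds when the
Hessian correction is replaced by a STORM correction. This answers a
question in \cite[Sec.~III-A]{cai}.
\end{itemize}

\textbf{Notation.}
We write $z=\col\{x,y\}$, and superscripts $x,y$ select the two blocks of a
vector. The norm $\|\cdot\|$ is Euclidean or spectral. Derivatives without a
subscript are taken in $z$. The indices $k,i,n$ refer to the agent, the
round, and the local step. Bold symbols stack the agents, as in
$\bd z_i=\col\{z_{k,i}\}_{k=1}^K$, and $K\times K$ matrices act on the agent
index. The subscript $c$ denotes the centroid, as in
$z_{c,i}=\frac1K\sum_kz_{k,i}$. Normalization is $\mc N(a)=a/\|a\|$, with
$\mc N(0)=0$.

\section{Technical Preliminaries}
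We work under the assumptions of \cite{cai}.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
For every $k$, the map $\nabla J_k$ is $L_f$-Lipschitz and the map
$\nabla^2J_k$ is $L_h$-Lipschitz.
\end{assumption}

\begin{assumption}[\textbf{Stochastic oracles}]\label{as:noise}
For every $k$ and $z$, and $\xi\sim\mc D_k$, the errors
$\nabla Q_k(z;\xi)-\nabla J_k(z)$ and $\nabla^2Q_k(z;\xi)-\nabla^2J_k(z)$ have
mean zero. Their expected squared norms are at most $\sigma^2$ and
$\sigma_h^2$, respectively. All samples drawn by the algorithm are
independent, and those of agent $k$ have law $\mc D_k$.
\end{assumption}

\begin{assumption}[\textbf{PL condition}]\label{as:pl}
Each set $Y^o(x)=\operatorname{argmax}_yJ(x,y)$ is nonempty, and
$P^\star=\inf_xP(x)$ is finite. For some $0<\nu\le L_f$ and all $x,y$,
\begin{equation}\label{eq:pl}
\|\nabla_yJ(x,y)\|^2\ge2\nu\,[P(x)-J(x,y)].
\end{equation}
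\end{assumption}

Let $\kappa=L_f/\nu\ge1$ and $\delta(z)=\operatorname{dist}(y,Y^o(x))$. The
stationarity measure of \cite{cai} is
\begin{equation}
\Gamma(z)\triangleq\|\nabla P(x)\|+2L_f\delta(z).
\end{equation}
The existence of $\nabla P$ is part of Lemma~\ref{lem:pl}.

\section{Algorithm Description}
We restate \cite[Algs.~1 and 2]{cai} in the joint variable $z$. Given a
deterministic $z_0$, all agents start from
$z_{k,0}=z_{k,-1}=z_{k,-1,n}=z_0$ and
$u_{k,-1}=m_{k,-1}=\nabla Q_k(z_0;\xi_{k,-1})$.

\subsection{Local updates and momentum}
In round $i\ge0$, agent $k$ sets $z_{k,i,0}=z_{k,i}$. For $n=0,\dots,N-1$ it
computes
\begin{align}
x_{k,i,n+1}&=x_{k,i,n}
-\bar\eta_x\,\mc N\big(\nabla_xQ_k(z_{k,i,n};\xi_{k,i,n})\big),\notag\\
y_{k,i,n+1}&=y_{k,i,n}
+\bar\eta_y\,\mc N\big(\nabla_yQ_k(z_{k,i,n};\xi_{k,i,n})\big).
\label{eq:local}
\end{align}
With $s_{k,i,n}\triangleq z_{k,i,n}-z_{k,i-1,n}$, its new momentum is
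\begin{align}
m_{k,i}&=(1-\beta)m_{k,i-1}
+\frac1N\sum_{n=0}^{N-1}\Big[\beta\nabla Q_k(z_{k,i,n};\xi_{k,i,n})\notag\\
&\qquad+(1-\beta)\nabla^2Q_k(z_{k,i,n};\xi_{k,i,n})\,s_{k,i,n}\Big].
\label{eq:momentum}
\end{align}

\subsection{Tracking and mixing}
The round ends with the updates
\begin{align}
\bd u_i&=W(\bd u_{i-1}+\bd m_i-\bd m_{i-1}),\label{eq:track}\\
\bd z_{i+1}&=W(\bd z_i+\bd v_i),\label{eq:model}
\end{align}
where
$v_{k,i}=\col\{-\eta_x\mc N(u^x_{k,i}),\ \eta_y\mc N(u^y_{k,i})\}$.

The operator $W$ is built from the mixing matrix $A$ of the network. Let
$\lambda=\|A-\one\one^\top/K\|$. Standard gossip uses $W=A$. FastMix uses
$W=p_r(A)$, where $p_{-1}=p_0=1$ and
\begin{gather*}
p_{j+1}(t)=(1+\eta_a)\,t\,p_j(t)-\eta_ap_{j-1}(t),\\
\eta_a=\frac1{1+\sqrt{1-\lambda^2}},\qquad
r=\left\lceil\frac{\log(2c_1)}{c_2\sqrt{1-\lambda}}\right\rceil,
\end{gather*}
with $c_1=\sqrt{14}$ and $c_2=1-1/\sqrt2$.

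\section{Theoretical Analysis}
\begin{assumption}[\textbf{Mixing matrix}]\label{as:mix}
$A$ is doubly stochastic, primitive, symmetric, and positive semidefinite.
In particular, $\lambda<1$.
\end{assumption}

The proof uses only the following properties of $W$:
\begin{equation}\label{eq:W}
\begin{gathered}
W=W^\top,\qquad W\one=\one,\qquad W\succeq-\tfrac12I,\\
\|W-\one\one^\top/K\|\le\rho<1.
\end{gathered}
\end{equation}
For standard gossip they hold with $\rho=\lambda$. For FastMix, $W$ is
symmetric and $p_r(1)=1$. Moreover, \cite[Prop.~1]{ye} states that
\[
\|p_r(A)-\one\one^\top/K\|\le c_1\big(1-c_2\sqrt{1-\lambda}\big)^r
\]
for such a matrix $A$. We take the right-hand side as $\rho$. The choice of
$r$ gives $\rho\le1/2$, and hence also $W\succeq-\frac12I$.

The initial point enters the bound through
\begin{align*}
A_0&\triangleq2[P(x_0)-P^\star]+8[P(x_0)-J(z_0)],\\
B&\triangleq\frac\rho{1-\rho}
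\big[H_{0,x}+8\kappa H_{0,y}+2(1+8\kappa)\sigma\big],
\end{align*}
where $H_{0,w}^2=\frac1K\sum_k\|\nabla_wJ_k(z_0)-\nabla_wJ(z_0)\|^2$ for
$w\in\{x,y\}$.

\begin{theorem}[\textbf{Convergence guarantee}]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:pl} hold, and let $W$ satisfy
\eqref{eq:W}, as both mixing rules do under Assumption~\ref{as:mix}. For
$0<h\le1$, set
\[
\beta=\eta_y=h,\quad\eta_x=\frac h{2\kappa},\quad
\bar\eta_x=\frac{\eta_x}{NL_f},\quad\bar\eta_y=\frac{\eta_y}{NL_f}.
\]
Then, for all integers $K,N,T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{i=0}^{T-1}\E\,\Gamma(z_{c,i})
\le\frac{\kappa A_0}{hT}+C\kappa R+\frac BT,
\end{equation}
where $C$ depends only on $L_f,L_h,\sigma,\sigma_h$, and
\begin{equation}
R\triangleq\frac1{\sqrt K\,hT}+\sqrt{\frac h{NK}}+\frac h{1-\rho}.
\end{equation}
\end{theorem}
The proof, with an explicit $C$, is in
Appendices~\ref{app:notation}--\ref{app:proof}.

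\textbf{Comparison with the original bound.}
Theorem~1 of \cite{cai} bounds the same average by
\begin{align*}
&\frac{\kappa A_0}{hT}
+C'\kappa\bigg[\frac1{hT}+\sqrt{\frac h{NK}}+\frac h{1-\rho}
+\frac{\sqrt Kh^2}{1-\rho}\bigg]\\
&\qquad+\frac{B+8L_f\delta(z_0)}T,
\end{align*}
with the same $A_0$, $B$, and $\rho$, for some $C'$ depending only on
$L_f,L_h,\sigma,\sigma_h$. This statement follows from \eqref{eq:main} term
by term with $C'=C$. We have not optimized the numerical value of $C$, which
differs from the one produced by the proof in \cite{cai}.

\begin{corollary}[\textbf{Complexity}]\label{cor:rate}
Treat $A_0,H_{0,x},H_{0,y}$ and the smoothness and noise parameters as
constants, and let $0<\varepsilon\le\kappa$. With
$h=\min\{(NK)^{1/3}T^{-2/3},\sqrt{(1-\rho)/T}\}$, the bound \eqref{eq:main}
is at most $\varepsilon$ for some
\begin{equation}
T=\mc O\bigg(\frac{\kappa^3\varepsilon^{-3}}{NK}
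+\frac{\kappa^2\varepsilon^{-2}}{1-\rho}\bigg).
\end{equation}
\end{corollary}
\begin{proof}
This choice gives $R\le2(NKT)^{-1/3}+2((1-\rho)T)^{-1/2}$, and
$B=\mc O(\kappa/(1-\rho))$.
\end{proof}

Take $N=\lceil\kappa(1-\rho)/(K\varepsilon)\rceil$. For every $K$, the number
of communication rounds is then
$\mc O(\kappa^2\varepsilon^{-2}/(1-\lambda))$ with standard gossip and
$\mc O(\kappa^2\varepsilon^{-2}/\sqrt{1-\lambda})$ with FastMix. The number
of oracle calls, $\mc O(NKT)$, is $\mc O(\kappa^3\varepsilon^{-3})$ when
$K\varepsilon=\mc O(\kappa(1-\rho))$.

\begin{corollary}[\textbf{STORM variant}]\label{cor:storm}
Replace the Hessian--vector product in \eqref{eq:momentum} by
\[
\nabla Q_k(z_{k,i,n};\xi_{k,i,n})-\nabla Q_k(z_{k,i-1,n};\xi_{k,i,n}).
\]
In place of the assumptions on Hessians, suppose that
$\E\|\nabla Q_k(z;\xi)-\nabla Q_k(z';\xi)\|^2\le\bar L^2\|z-z'\|^2$ for all
$k,z,z'$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} hold with
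$(L_h,\sigma_h)$ replaced by $(0,\bar L)$.
\end{corollary}
The proof is at the end of Appendix~\ref{app:proof}.

\subsection{Proof sketch}
Our potential is
\begin{equation}
V\triangleq5P-4J=P+4(P-J)\ge P^\star.
\end{equation}
Suppose that the trackers equal the true gradient. To first order, the
$x$-step changes $V$ by at most $\eta_x(6L_f\delta-\|\nabla P\|)$, and the
$y$-step changes it by at most $-8\eta_xL_f\delta$. These add up to
$-\eta_x\Gamma$, so no recursion for $\delta$ is needed
(Lemma~\ref{lem:descent}).

The mixing step \eqref{eq:model} is a perturbed gradient step on a quadratic
energy. Telescoping that energy shows that the models move by $\mc O(h)$ per
round in root mean square (Lemma~\ref{lem:motion}).

The momentum error is driven by noise and by a Taylor remainder. For the
centroid, the remainder accumulates over about $1/h$ rounds, and we use its
quadratic bound. The disagreement of the trackers depends only on momentum
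increments, so the trivial linear bound suffices there
(Lemma~\ref{lem:error}). The term $\sqrt Kh^2/(1-\rho)$ in \cite{cai} comes
from using the quadratic bound in both places.

\section{Conclusion}
The guarantee for DiMA follows from one descent inequality, one energy
inequality, and one error recursion. This route treats gossip and FastMix
together, removes a term that grows with the size of the network, and
applies to STORM corrections. The local steps enter only through their
length and their independence of future samples, so other local rules with
these two properties are covered as well.

\appendices
\section{Notation}\label{app:notation}
For stacked vectors, let
$\langle\bd a,\bd a'\rangle_K=\frac1K\sum_k\langle a_k,a'_k\rangle$, with
norm $\|\cdot\|_K$, and let $\bd a^\perp=\col\{a_k-a_c\}_{k=1}^K$. Both
$\frac1K\sum_k\|a_k\|$ and $\|\bd a^\perp\|_K$ are at most $\|\bd a\|_K$. By
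\eqref{eq:W}, $W$ preserves centroids, has spectrum in $[-\frac12,1]$, and
satisfies $\|(W\bd a)^\perp\|_K\le\rho\|\bd a^\perp\|_K$.

Write $\Eb X_i=\frac1T\sum_{i=0}^{T-1}\E X_i$. Suppose that nonnegative
integrable variables satisfy $\E X_i\le\theta\,\E X_{i-1}+\E Y_i$ for
$0\le i<T$, where $0\le\theta<1$. Averaging over $i$ and using
$\Eb X_{i-1}\le\Eb X_i+\E X_{-1}/T$ gives
\begin{align}
(1-\theta)\,\Eb X_i&\le\theta\,\E X_{-1}/T+\Eb Y_i,\label{eq:sum}\\
(1-\theta)\,\Eb X_{i-1}&\le\E X_{-1}/T+\Eb Y_i.\label{eq:sumshift}
\end{align}

For $w\in\{x,y\}$, define the direction error
\begin{equation}
\mc E^w_i\triangleq2\|u^w_{c,i}-\nabla_wJ(z_{c,i})\|
+\|(\bd u^w_i)^\perp\|_K.
\end{equation}
Finally, set
\begin{gather*}
d_i^2\triangleq\frac1N\sum_{n=0}^{N-1}\|\bd s_{i,n}\|_K^2,\qquad
\gamma\triangleq3\Big(1+\frac1{L_f}\Big),\\
\sigma_1\triangleq\sigma+\gamma\sigma_h,\qquad
C_0\triangleq L_h\gamma^2+6L_f\gamma+2\sigma_1.
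\end{gather*}

\section{Basic Lemmas}
The hypotheses of Theorem~\ref{thm:main} are in force throughout. Up to round
$T$, normalization keeps the models in a deterministic bounded set, so all
expectations below are finite. The first lemma collects known facts
\cite{karimi,nouiehed}.

\begin{Lemma}[\textbf{Consequences of the PL condition}]\label{lem:pl}
$P$ is differentiable, and for all $z=\col\{x,y\}$ and $s$,
\begin{gather}
P(x+s)\le P(x)+\langle\nabla P(x),s\rangle+\kappa L_f\|s\|^2,
\label{eq:Psmooth}\\
\|\nabla P(x)-\nabla_xJ(z)\|\le L_f\delta(z)\le\kappa\|\nabla_yJ(z)\|.
\label{eq:eb}
\end{gather}
\end{Lemma}
\begin{proof}
Let $y^o$ be a point of $Y^o(x)$ nearest to $y$. Since $\nabla_yJ(x,y^o)=0$,
smoothness gives $\|\nabla_yJ(x+s,y^o)\|\le L_f\|s\|$. By \eqref{eq:pl},
\[
0\le P(x+s)-J(x+s,y^o)\le\tfrac12\kappa L_f\|s\|^2.
\]
Hence $\nabla P(x)$ exists and equals $\nabla_xJ(x,y^o)$. Smoothness of $J$
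now yields \eqref{eq:Psmooth} and the first half of \eqref{eq:eb}.

For the second half, let $\phi=\sqrt{P(x)-J(x,\cdot)}$ and
$0<c<\sqrt{\nu/2}$. The coercive function $\phi+c\|\cdot-y\|$ has a minimizer
$y'$. If $\phi(y')>0$, minimality gives $\|\nabla\phi(y')\|\le c$, whereas
\eqref{eq:pl} gives $\|\nabla\phi(y')\|\ge\sqrt{\nu/2}$. Thus
$y'\in Y^o(x)$, and
\[
c\,\delta(z)\le c\|y'-y\|\le\phi(y)\le\|\nabla_yJ(z)\|/\sqrt{2\nu}.
\]
Let $c$ increase to $\sqrt{\nu/2}$.
\end{proof}

\begin{Lemma}[\textbf{Descent relation}]\label{lem:descent}
For every $i\ge0$,
\[
\Gamma(z_{c,i})\le\frac{V(z_{c,i})-V(z_{c,i+1})}{\eta_x}
+\mc E^x_i+8\kappa\mc E^y_i+8\kappa L_fh.
\]
\end{Lemma}
\begin{proof}
For any vector $p$ and any stacked vector $\bd a$,
\begin{align}
\frac1K\sum_k\langle p,\mc N(a_k)\rangle
&\ge\frac1K\sum_k\big(\|a_k\|-\|a_k-p\|\big)\notag\\
&\ge\|a_c\|-\|a_c-p\|-\|\bd a^\perp\|_K\notag\\
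&\ge\|p\|-2\|a_c-p\|-\|\bd a^\perp\|_K.\label{eq:normalized}
\end{align}
By \eqref{eq:model}, $z_{c,i+1}=z_{c,i}+v_{c,i}$, where
$\|v^x_{c,i}\|\le\eta_x$ and $\|v_{c,i}\|^2\le\frac54h^2$. Evaluate $\delta$
and all gradients at $z_{c,i}$. By \eqref{eq:Psmooth} and smoothness of $J$,
\begin{align*}
&V(z_{c,i+1})-V(z_{c,i})\\
&\quad\le5\langle\nabla P-\nabla_xJ,v^x_{c,i}\rangle
+\langle\nabla_xJ,v^x_{c,i}\rangle\\
&\qquad-4\langle\nabla_yJ,v^y_{c,i}\rangle
+5\kappa L_f\eta_x^2+\tfrac52L_fh^2\\
&\quad\le\eta_x\Big[5L_f\delta-\big(\|\nabla_xJ\|-\mc E^x_i\big)\\
&\qquad\qquad-8\kappa\big(\|\nabla_yJ\|-\mc E^y_i\big)+8\kappa L_fh\Big].
\end{align*}
The second step uses \eqref{eq:eb}, inequality \eqref{eq:normalized} with
$(p,\bd a)=(\nabla_wJ,\bd u^w_i)$, and $\eta_y=h=2\kappa\eta_x$. To finish,
insert $\|\nabla_xJ\|\ge\|\nabla P\|-L_f\delta$ and
$\kappa\|\nabla_yJ\|\ge L_f\delta$, both from \eqref{eq:eb}.
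\end{proof}

\begin{Lemma}[\textbf{Model motion}]\label{lem:motion}
On every sample path, for all $i\ge0$ and $0\le n<N$,
\begin{gather}
\frac1K\sum_k\|z_{k,i,n}-z_{c,i}\|\le\frac{\gamma h}{2(1-\rho)},
\label{eq:spread}\\
\frac1T\sum_{j=0}^{T-1}d_j^2\le\gamma^2h^2.\label{eq:increment}
\end{gather}
\end{Lemma}
\begin{proof}
Put $\eta=3h/2\ge\eta_x+\eta_y$. Normalization gives $\|\bd v_i\|_K\le\eta$
and $\|\bd z_{i,n}-\bd z_i\|_K\le\eta/L_f$, the latter also for $i=-1$. From
$\bd z_0^\perp=0$ and
$\|\bd z^\perp_{i+1}\|_K\le\rho(\|\bd z_i^\perp\|_K+\eta)$ we get
$\|\bd z_i^\perp\|_K\le\eta/(1-\rho)$. The triangle inequality gives
\eqref{eq:spread}.

Let $\Phi_i=\langle\bd z_i,(I-W)\bd z_i\rangle_K\ge0$ and
$\bd q_i=\bd z_{i+1}-\bd z_i$. By \eqref{eq:model},
$(I-W)\bd z_i=W\bd v_i-\bd q_i$. Expanding the quadratic form gives
\begin{align*}
\Phi_{i+1}-\Phi_i
&=2\langle\bd v_i,W\bd q_i\rangle_K-\langle\bd q_i,(I+W)\bd q_i\rangle_K\\
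&\le\|\bd v_i\|_K^2-\langle\bd q_i,(I+W-W^2)\bd q_i\rangle_K\\
&\le\eta^2-\tfrac14\|\bd q_i\|_K^2,
\end{align*}
because $1+t-t^2\ge\frac14$ on $[-\frac12,1]$. Since $\Phi_0=0$ and
$\bd q_{-1}=0$, summation yields
$\frac1T\sum_{j=0}^{T-1}\|\bd q_{j-1}\|_K^2\le4\eta^2$. Now
$d_j\le\|\bd q_{j-1}\|_K+2\eta/L_f$, so the root mean square of the $d_j$ is
at most $2\eta+2\eta/L_f=\gamma h$.
\end{proof}

\begin{Lemma}[\textbf{Direction error}]\label{lem:error}
For $w\in\{x,y\}$,
\[
\Eb\,\mc E^w_i\le C_0R+\frac{\rho\,(H_{0,w}+2\sigma)}{(1-\rho)T}.
\]
\end{Lemma}
\begin{proof}
\emph{Step 1: The error recursion.}
For $i\ge-1$, let $g_{k,i}=\frac1N\sum_n\nabla J_k(z_{k,i,n})$ and
$\bd e_i=\bd m_i-\bd g_i$. The initialization gives
$\E\|\bd e_{-1}\|_K\le\sigma$ and $\E\|e_{c,-1}\|\le\sigma/\sqrt K$. By
\eqref{eq:momentum},
\begin{equation}\label{eq:error}
\bd e_i=(1-h)\bd e_{i-1}+\bd b_i+\bd\zeta_i,
\end{equation}
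where $b_{k,i}$ and $\zeta_{k,i}$ are the averages over $n$ of
\begin{align*}
b_{k,i,n}&=(1-h)\big[\nabla^2J_k(z)s-\nabla J_k(z)+\nabla J_k(z-s)\big],\\
\zeta_{k,i,n}&=(1-h)\big[\nabla^2Q_k(z;\xi)-\nabla^2J_k(z)\big]s\\
&\quad+h\big[\nabla Q_k(z;\xi)-\nabla J_k(z)\big].
\end{align*}
Here $z,s,\xi$ carry the index $(k,i,n)$.

The norm of $b_{k,i,n}$ is at most $\frac12L_h\|s\|^2$ by Taylor's theorem,
and at most $2L_f\|s\|$ because $\nabla J_k$ is $L_f$-Lipschitz. Thus
\begin{equation}\label{eq:bias}
\|b_{c,i}\|\le\tfrac12L_hd_i^2,\qquad\|\bd b_i\|_K\le2L_fd_i.
\end{equation}
Order the samples lexicographically by $(i,n,k)$, after the initial ones.
Then $z_{k,i,n}$ and $s_{k,i,n}$ depend only on earlier samples. Hence the
$\zeta_{k,i,n}$ are martingale differences, and so are orthogonal in $L^2$.
They satisfy
$\E\|\zeta_{k,i,n}\|^2\le\E(\sigma_h\|s_{k,i,n}\|+\sigma h)^2$. By
\eqref{eq:increment} and Minkowski's inequality, the average of this bound
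over $(k,i,n)$ is at most $\sigma_1^2h^2$. Therefore
\begin{equation}\label{eq:noise}
\Eb\|\zeta_{c,i}\|^2\le\frac{\sigma_1^2h^2}{NK},\qquad
\Eb\|\bd\zeta_i\|_K\le\sigma_1h.
\end{equation}

\emph{Step 2: The centroid.}
Let $S_{-1}=0$ and $S_i=(1-h)S_{i-1}+\zeta_{c,i}$. Orthogonality and
\eqref{eq:error} give, respectively,
\begin{align*}
\E\|S_i\|^2&\le(1-h)\E\|S_{i-1}\|^2+\E\|\zeta_{c,i}\|^2,\\
\|e_{c,i}-S_i\|&\le(1-h)\|e_{c,i-1}-S_{i-1}\|+\|b_{c,i}\|.
\end{align*}
Apply \eqref{eq:sum} to each line. With \eqref{eq:increment},
\eqref{eq:bias}, \eqref{eq:noise}, and Jensen's inequality, we obtain
\begin{equation}\label{eq:centroid}
\Eb\|e_{c,i}\|\le\sigma_1\sqrt{\frac h{NK}}
+\frac\sigma{\sqrt K\,hT}+\frac{L_h\gamma^2h}2.
\end{equation}
Since $W$ preserves centroids and $\bd u_{-1}=\bd m_{-1}$, we have
$u_{c,i}=m_{c,i}=g_{c,i}+e_{c,i}$. Smoothness and \eqref{eq:spread} then give
\begin{equation}\label{eq:transfer}
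\|u_{c,i}-\nabla J(z_{c,i})\|\le\|e_{c,i}\|+\frac{L_f\gamma h}{2(1-\rho)}.
\end{equation}

\emph{Step 3: The disagreement.}
Rewrite \eqref{eq:error} as
\[
\bd m_i-\bd m_{i-1}
=(\bd g_i-\bd g_{i-1})+(\bd b_i+\bd\zeta_i)-h\bd e_{i-1}.
\]
We bound $\Eb\|\cdot\|_K$ for each of the three terms, using
$\Eb d_i\le\gamma h$. The first contributes at most $L_f\gamma h$, by
smoothness. The second contributes at most $(2L_f\gamma+\sigma_1)h$, by
\eqref{eq:bias} and \eqref{eq:noise}. The third contributes at most
$\sigma/T$ more than the second, by \eqref{eq:sumshift} applied to the norms
in \eqref{eq:error}. Hence
\[
\Eb\|\bd m_i-\bd m_{i-1}\|_K\le\sigma/T+(5L_f\gamma+2\sigma_1)h.
\]
By \eqref{eq:track},
\[
\|(\bd u^w_i)^\perp\|_K
\le\rho\|(\bd u^w_{i-1})^\perp\|_K+\rho\|\bd m_i-\bd m_{i-1}\|_K.
\]
Also $\E\|(\bd u^w_{-1})^\perp\|_K\le H_{0,w}+\sigma$, because
$\bd u_{-1}=\bd g_{-1}+\bd e_{-1}$. So \eqref{eq:sum} yields
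\[
\Eb\|(\bd u^w_i)^\perp\|_K\le\frac\rho{1-\rho}
\Big[\frac{H_{0,w}+2\sigma}T+(5L_f\gamma+2\sigma_1)h\Big].
\]
Add twice the average of \eqref{eq:transfer} and use \eqref{eq:centroid}.
The three terms of $R$ then have coefficients at most $2\sigma$,
$2\sigma_1$, and $C_0$, respectively. Since $2\sigma\le2\sigma_1\le C_0$, the
claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}
Apply $\Eb$ to Lemma~\ref{lem:descent}. The potential telescopes and
$V\ge P^\star$, so
\[
\Eb\,\Gamma(z_{c,i})\le\frac{V(z_0)-P^\star}{\eta_xT}
+\Eb\,\mc E^x_i+8\kappa\,\Eb\,\mc E^y_i+8\kappa L_fh.
\]
The first term equals $\kappa A_0/(hT)$. By Lemma~\ref{lem:error}, the next
two sum to at most $9\kappa C_0R+B/T$. Since $h\le R$, this proves
\eqref{eq:main} with $C=9C_0+8L_f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:storm}]
Hessians occur only in Step~1 of Lemma~\ref{lem:error}. Given the earlier
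samples, the STORM correction has mean $\nabla J_k(z)-\nabla J_k(z-s)$ and
variance at most $\bar L^2\|s\|^2$. So \eqref{eq:error} holds with
$\bd b_i=0$ and with martingale noise that satisfies \eqref{eq:noise} for
$\sigma_h=\bar L$. The rest of the proof is unchanged.
\end{proof}

\end{document}
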